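# Full Information Can Still Stall Surfing: Exponential Weights Can Need Exponential Time on Parallel Links

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how quickly devices that learn by exponential weights settle on wireless networks. Co-Bandit lets devices share observations in order to approach the full-information algorithm EWA, which stabilizes quickly in simulations. We show that this benchmark has no polynomial guarantee. This holds even when every device can use every network and each network's rate is a nonincreasing function of its load alone.

We construct such games with $k+3$ networks and polynomially many devices, in which every non-equilibrium profile offers some device an inverse-polynomial improvement. The devices start from uniform weights and use a common learning rate $\eta\in[2^{-k},k^{-25}]$. With high probability, they are out of equilibrium in every slot from time $k^{O(1)}/\eta$ until time $k^{\Omega(k)}/\eta$. The bound survives inverse-polynomial perturbations that keep the rates monotone. Rescaling the rates extends it to any constant learning rate.

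We also prove two related results. With two networks, a strict equilibrium that uses both, and a small learning rate, EWA stabilizes in polynomial time. In a dynamic setting, devices that have stabilized and then approximately follow their cumulative gains can need exponential time to recover from a departure, whatever feedback they share.

## I. Introduction

A mobile device that sees several wireless networks has to pick one, and the rate it obtains depends on how many others make the same choice. This is a congestion game on parallel links. Its pure Nash equilibria are easy to reach in principle: with $n$ devices, sequential best responses find one in at most $n$ moves [11]. Devices that act simultaneously and do not know the rates have to learn instead.

Appavoo, Gilbert and Tan [1] identified the speed of stabilization as the main obstacle to using bandit algorithms here. In their simulations, EXP3 is very slow, whereas the full-information algorithm EWA, also called Hedge or multiplicative weights, settles in about 50 slots. Their algorithm, Co-Bandit, recovers much of this speed by sharing a few observations. The supporting theory goes back to Kleinberg, Piliouras and Tardos [13], who showed that the continuous-time limit of EWA leads to pure equilibria in almost all congestion games.

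This leaves a basic question. Suppose that cooperation is perfect, so that every device learns what it would have obtained on every network. Is stabilization then fast?

We show that it can take exponential time. Exponential lower bounds for EWA were known for general potential games [2]. There, the designer gives the players different roles and writes a long improvement path into a payoff matrix. Neither tool is available on parallel links. All devices have the same options, payoffs and initial weights, and best responses lead quickly to equilibrium. The devices must therefore build the obstruction themselves, out of their own sampling noise.

Our contributions are the following.

1. We prove that EWA, started from uniform weights, can need $k^{\Omega(k)}/\eta$ slots to stabilize in a static symmetric game with $k+3$ networks. The number of devices and the inverse equilibrium gap are polynomial in $k$. The result holds for small fixed learning rates $\eta$ and does not rely on ties.
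2. We prove a polynomial upper bound for two networks that are both used at a strict equilibrium, when the learning rate is small. The underlying sorting lemma is also the main tool for the lower bound.
3. We prove that, after devices have stabilized, one departure of a group can cause an exponentially long recovery with a constant equilibrium gap. This holds for any play that approximately follows cumulative gains, regardless of the feedback behind it.

The lower bounds use general nonincreasing rate functions, as the formal model of [1] permits. They do not cover the equal sharing of bandwidth used in its simulations, or Co-Bandit's particular loss estimator. The polynomials in the first result have very high degree, and we have not optimized them.

## II. Wireless network selection

### A. Wireless network selection problem

There are $n$ devices and $K$ networks, and every network is available to every device. In each time slot, every device associates with one network. All clients of a network obtain the same gain, which does not increase when another client joins.

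### B. Formulation of the game

A game is a table of nonincreasing functions $U_i:\{1,\dots,n\}\to[-1,1]$, one for each network. Let $i_j(t)$ be the choice of device $j$ in slot $t$, and let $n_i(t)$ be the load of network $i$. As in [1], the gain of network $i$ for device $j$ is

$$
g_{i,j}(t)=\begin{cases}U_i(n_i(t)) & \text{if } i=i_j(t),\\ U_i(n_i(t)+1)&\text{otherwise.}\end{cases}
$$

The game has *gap* $\delta>0$ if there are loads $n_i^*$, summing to $n$, such that

$$U_i(n_i^*)\ge U_{i'}(n_{i'}^*+1)+\delta$$

whenever both sides are defined. The pure Nash equilibria are then exactly the profiles with these loads. Any other profile has one network above its equilibrium load and another below, so some device can gain at least $\delta$ by switching. The gap excludes slowness caused by an imperceptible incentive to move.

## III. EWA

**Algorithm description.** The *score* of network $i$ for device $j$ at time $t$, that is, after slot $t$, is

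$$S_{i,j}(t)=\sum_{s\le t}g_{i,j}(s).$$

In slot $t+1$, the devices choose independently. Device $j$ picks network $i$ with probability proportional to $\exp(\eta S_{i,j}(t))$. All scores start at zero. We say that a network *trails* another by the difference of their scores.

**Normalization.** Running EWA with learning rate $\eta'$ on the gains $c(1+U_i)/2\in[0,c]$ is the same as running it with rate $c\eta'/2$ on $U_i$. Negative gains are thus only a convenience.

**How identical devices become different.** A client of network $i$ credits it with $U_i(n_i)$, while everyone else credits it with $U_i(n_i+1)$. Hence a device slightly favors the networks that it has happened to use. This is the only source of asymmetry in the process.

## IV. Theoretical analysis of EWA

**Lower bound in static settings.** Our main result is the following.

**Theorem 1.** *For every sufficiently large $k$, there is a game $\bar U$ with $k+3$ networks and $n\le 2k^{710}$ devices that has the following property. Let $U$ be any game whose entries differ from those of $\bar U$ by at most $k^{-710}$, and let $\eta\in[2^{-k},k^{-25}]$. Then $U$ has gap $k^{-90}/2$. If all devices run EWA on $U$ from uniform weights, then with probability at least $1-2^{-k}$, the profile played is not a Nash equilibrium in any slot $t$ with*

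$$n/\eta\ \le\ t\ \le\ k^{89k}/\eta .$$

Hence, no polynomial in $n$, $K$, $1/\delta$ and $1/\eta$ bounds the stabilization time of EWA on parallel links. Three remarks clarify the scope.

- **Other learning rates.** Taking $c=k^{-26}$ in the normalization covers any constant learning rate, such as the value 10 used in [1]. The gains then lie in $[0,1]$, and the gap remains inverse-polynomial.
- **Ties.** List the entries of $\bar U$ in nonincreasing order, with smaller loads first among equals. With $\zeta=k^{-710}$, replace the $p$-th entry $u$ by $(1-\zeta/2)u-p\zeta/(2Kn)$. The theorem covers the resulting game, in which all entries are at least $\zeta/(2Kn)$ apart.
- **Stable states.** In [1], stability means that each device keeps probability at least 0.75 on one network. Our proof also excludes stability at an equilibrium in this sense. Throughout the stated interval, either one network is negligible for every device, or too many devices are almost certain to pick one network.

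We describe the game in Section V and prove the theorem in Appendix A.

**Upper bound for two networks.** With two networks, the obstruction disappears.

**Theorem 2.** *Consider two networks with gap $\delta\le1$ and equilibrium loads $q$ and $n-q$, where $1\le q\le n-1$. Let $\eta\le 1/(200q)$ and $\beta\in(0,1)$. With probability at least $1-\beta$, devices running EWA from uniform weights play one fixed pure Nash equilibrium in every slot after time*

$$O\!\left(\frac{nq^2}{\eta\delta^{7}}\ln\frac{n}{\eta\delta\beta}\right).$$

The proof is in Appendix B.

**Lower bound in dynamic settings.** The next result is deterministic. It assumes nothing about what the devices observe, and the scores in it are the true cumulative gains.

**Theorem 3.** *For every $k\ge2$, there is a game with networks $0,\dots,k$, with $(k+1)(k+2)/2$ devices and gains in $[0,1]$, that has the following property. Let $\gamma=1/(3000k^2)$ and $t_0\ge200k$. Fix a pure Nash equilibrium, and let the devices that it places on network 0 leave after slot $t_0$.*

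*Call a slot $t\le t_0$ regular if this equilibrium is played. Call a slot $t>t_0$ regular if every remaining device picks a network whose score at time $t-1$ is within $\gamma t$ of its highest score. Suppose that, for every $t\ge t_0$, at most $\gamma t$ of the first $t$ slots are irregular.*

*Then in every regular slot $t$ with $t_0<t\le2^{k-1}t_0$, some device could gain at least $0.1$ by switching.*

Before $t_0$, the hypothesis says that the devices have already stabilized. After $t_0$, it is a pathwise version of the mean-based property of [5].

For example, suppose that devices apply exponential weights to cumulative unbiased gain estimates whose increments are $O(t^{1/3})$, with $t\eta_t\to\infty$ and vanishing exploration. By Azuma's inequality, the estimation errors are almost surely $o(t)$. The fraction of slots that violate the score condition therefore tends to zero. This includes EXP3-type estimates with exploration rate $t^{-1/3}$, with or without unbiased shared observations.

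We describe the game in Section VI and prove the theorem in Appendix C.

## V. A hard instance in static settings

**Setup.** We use the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $N$ | $k^{710}$ | Capacity of a large network $\mathsf A$ |
| $b$ | $k^{24}$ | Capacity of a buffer network $\mathsf B$ |
| $m$ | $b+k(k+1)$ | Number of devices that do not fit on $\mathsf A$ |
| $n$ | $N+m$ | Number of devices |
| $\sigma$ | $k^{-10}$ | Relative slope of the gain of $\mathsf B$ |
| $\epsilon$ | $k^{-90}$ | Scale of the gains of the small networks |
| $\zeta$ | $1/N$ | Permitted perturbation |

The large network and the buffer have gains

$$
\bar U_{\mathsf A}(x)=\begin{cases}1& x\le N,\\-1&x>N,\end{cases}
\qquad
\bar U_{\mathsf B}(x)=\begin{cases}\min\{1,\ 8\epsilon(1+\sigma)^{b-x}\}& x\le b,\\0&x>b.\end{cases}
$$

There are also $k+1$ *small* networks $r=0,\dots,k$. With $a_r=5+r/k$, $u_r=4-r/k$ and $w_r=1+r/k$, their gains are

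$$
\bar U_r(x)=\begin{cases}
a_r\epsilon & x=1,\\
u_r\epsilon & 2\le x\le k,\\
w_r\epsilon & x=k+1,\\
-1 & x\ge k+2.
\end{cases}
$$

The equilibrium has $N$ devices on $\mathsf A$, $b$ on $\mathsf B$, and $k$ on each small network. At these loads, every client obtains at least $3\epsilon$, and an additional client would obtain at most $2\epsilon$. Every permitted perturbation therefore has gap $\epsilon-2\zeta\ge\epsilon/2$.

The devices go through four phases.

**Accumulating credit.** While the devices are undecided, the number that avoid $\mathsf A$ fluctuates on the scale $\sqrt m$. This is much larger than the range of loads over which the gain of $\mathsf B$ drops from 1 to 0. Thus $\mathsf B$ often pays well, and its score becomes large. Its gain changes slowly with the load, so all devices assign it nearly the same score.

**Sorting.** Eventually $N$ devices commit to $\mathsf A$ and $m$ commit to $\mathsf B$. The fluctuations stop, and $\mathsf B$ now pays nothing. Its clients stay only because of its accumulated score.

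**Filling.** The empty small networks catch up with that score one at a time, in the order $k,k-1,\dots,1$. Each attracts $k+1$ devices, one more than at equilibrium, because even $w_r\epsilon$ is better than nothing. The surplus on $\mathsf B$ runs out before network 0 has its turn.

**Shifting.** The group on network 1 has the lowest score, so it is the first to move into network 0. Since $u_0>u_1$, its members keep moving after the single surplus client has left, and they leave vacancies behind. These should attract the group on network 2. But network 1 has been full for a long time, so its score for outsiders is very low and recovers only at rate $O(\epsilon)$. The pattern repeats along the chain, and each wait is $\Omega(1/\epsilon)$ times the previous one.

## VI. A hard instance in dynamic settings

**Setup.** A departure supplies the initial vacancies, so only the shifting phase is needed. For $r=0,\dots,k$, let $m_r=k+1-r$ and

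$$
U_r(x)=\begin{cases}
\tilde u_r=0.9-r/(10k)& x<m_r,\\
\tilde w_r=0.6+r/(10k)& x=m_r,\\
0&x>m_r.
\end{cases}
$$

Before the departure, every pure equilibrium has $m_r$ devices on network $r$. We call these devices *group $r$*.

**Devices leaving the service area.** Once group 0 has left, the equilibrium loads are $m_r-1$, and the gap is $0.1$. It would suffice for one device from each group to move to network 0. Instead, all of group 1 moves to network 0, then all of group 2 moves to network 1, and so on. The elapsed time at least doubles at each step.

## VII. Other related work

The closest work is that of Anagnostides, Panageas, Patris and Sandholm [2]. They prove a $2^{\Omega(d\log d)}$ lower bound for follow-the-regularized-leader algorithms, including multiplicative weights, in two-player potential games with $d$ actions per player. Their construction adapts a lower bound for fictitious play [15]; see also [4]. We take from this line of work the idea that accumulated scores make each phase longer than the last. The cost of long memory also appears in zero-sum games [6]. What is new here is the realization on symmetric parallel links, and the proof that identical devices with sampled actions enter the slow trajectory from uniform weights.

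Kleinberg, Piliouras and Tardos [13] analyze the replicator dynamics and a discrete variant with added noise. Our lower bound concerns unperturbed EWA. Tekin and Liu [17] extend their approach to EXP3. Cohen, Héliou and Mertikopoulos [7] prove fast local convergence to strict equilibria. D'Andrea, Gensbittel and Renault [8] study the limits of the same Markov chain as ours, and prove convergence in strong coordination games. With expected payoffs and large learning rates, exponential weights can cycle or behave chaotically [14]. Our obstruction occurs at small learning rates.

Duffy and Hopkins [10] showed that learning in market entry games asymptotically sorts players into entrants and non-entrants. Theorem 2 is a quantitative result of this kind for EWA. Polynomial guarantees for approximate equilibria are known for no-regret play with infinitesimal users [3], and for other learning algorithms in atomic congestion games [16].

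## VIII. Conclusion

Cooperation can bring bandit learners closer to their full-information counterpart. We have shown that this counterpart can itself need exponential time on symmetric parallel links. The obstruction comes from old scores, which gives a theoretical reason to study resets such as the one proposed in [1].

Three questions remain. Is EWA polynomial for every fixed number of networks? Is it polynomial under equal sharing of bandwidth? Does a floor on the weights give a polynomial bound for all rate functions?

## Appendix A. Proof of the lower bound in static settings

We first collect three facts and three lemmas. Lemma 1 bounds the time that devices take to sort themselves between two networks. Lemma 2 handles the first two phases. Lemma 3 describes one step of the last two phases.

In the facts, $X$ is a sum of independent Bernoulli variables with mean $\mu$.

**Fact 1** [12]. If $\mu$ is an integer, then $\Pr(X\le\mu)\ge1/2$ and $\Pr(X\ge\mu)\ge1/2$.

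Changing the success probabilities by a total of $1/4$ changes the probability of any event by at most $1/4$. Together with monotonicity, this shows that, for an integer $q$, $\mu\le q+1/4$ implies $\Pr(X\le q)\ge1/4$. Likewise, $\mu\ge q-1/4$ implies $\Pr(X\ge q)\ge1/4$.

**Fact 2** [9]. The distribution of $X$ is unimodal, and every mode is within 1 of $\mu$.

**Fact 3.** Every value of $X$ has probability at most $(\operatorname{Var}X)^{-1/2}$. This follows from Fourier inversion and the bound $|\mathbb E e^{\mathrm i\theta X}|\le\exp(-2\theta^2\operatorname{Var}X/\pi^2)$ for $|\theta|\le\pi$. We also use the Chernoff bound $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mu$.

### Sorting between two networks

Consider $\nu$ devices with states $y_j\in\mathbb R$. In each slot, device $j$ independently picks the first of two networks with probability $p(y_j)=1/(1+e^{-y_j})$. It then adds $\eta f(x)$ to $y_j$, where $x$ is the number of *other* devices on the first network. Write $y_{(i)}$ for the $i$-th largest state.

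**Lemma 1.** *Let $1\le q<\nu$ and $0<\delta\le1$. Let $f:\{0,\dots,\nu-1\}\to[-2,2]$ be nonincreasing, with $f(q-1)\ge\delta$ and $f(q)\le-\delta$. Let $\eta\le1/(200q)$, $L\ge\ln(8\nu/\eta)$ and $Y\ge0$. Suppose that initially $y_{(q)}\ge-Y$ and $y_{(q+1)}\le Y$. For a suitable absolute constant $C$, put*

$$M_*=\left\lceil\frac{C(Y+\nu q^2L)}{\eta\delta^7}\right\rceil.$$

*With probability at least $1-3\nu^2M_*e^{-L}$, the devices are sorted within $M_*$ slots, meaning that $q$ of them have $y_j\ge L$ and the others have $y_j\le-L$.*

**Proof.** Let $X$ be the load of the first network, and call a slot *tight* if $X=q$.

*Step 1: pairs separate.* Fix two devices $j,j'$, and put $z=y_j-y_{j'}$. If they pick the same network, $z$ does not change.

Now condition on the past, on the choices of the other devices, and on the pair being *split* between the networks. If $x$ of the others pick the first network, then $z$ moves by $\pm\Delta$, where

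$$\Delta=\eta\bigl(f(x)-f(x+1)\bigr)\in[0,4\eta].$$

The sign is positive with probability $p(z)$, so its mean is $\tanh(z/2)$. In a tight slot, $\Delta\ge2\eta\delta$.

Put $v=\cosh z-1$, $v_0=112\eta\le1$ and $V=v+v_0$. Primes denote values after the slot. We have

$$V'-V=(1+v)(\cosh\Delta-1)\pm\sinh z\,\sinh\Delta .$$

Let $\xi=(V'-V)/V$ and $\lambda=(\Delta^2/2+v\Delta)/V$. Then $\Delta^2/(2v_0)\le\lambda\le\Delta\le1$. Since $\tanh(z/2)\sinh z=v$, we get $\mathbb E\xi\ge\lambda$. Since $\sinh^2z=v(v+2)$ and $1+v\le V/v_0$, we also get

$$
\xi^2\le\frac{(1+v)^2\Delta^4+3v(v+2)\Delta^2}{V^2}
\le\frac{(1+v)\Delta^4+6v\Delta^2}{v_0V}
\le\frac{7\Delta}{v_0}\lambda\le\frac\lambda4 .
$$

In particular, $|\xi|\le1/2$, so $1/(1+\xi)\le1-\xi+2\xi^2$. Therefore

$$\mathbb E[1/V']\le(1-\lambda/2)/V\le e^{-\Delta^2/(4v_0)}/V .$$

Let $c$ count the tight slots so far that split the pair, and put $\chi=\eta\delta^2/112$. We have shown that $e^{\chi c}/V$ is a nonnegative supermartingale, initially at most $1/v_0$. By the maximal inequality, it stays below $e^L/v_0$ forever, except with probability $e^{-L}$. Since $V\le e^{|z|}$ and $v_0\ge e^{-L}$, we then have $|z|\ge\chi c-2L$ at all times.

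Assume this for all pairs, and put $Q=\lceil6L/\chi\rceil$. After $Q$ tight splits, a pair has $|z|\ge4L$ forever. The sign of $z$ is then fixed, because $z$ moves by at most $4\eta$ per slot.

*Step 2: tight slots are frequent.* Define $\theta_1<\theta_2$ by

$$\sum_jp(y_j-\theta_1)=q+\tfrac18,\qquad\sum_jp(y_j-\theta_2)=q-\tfrac18,$$

and let $H=\max\{\theta_1,-\theta_2,0\}$. Both $\theta_1$ and $\theta_2$ are nondecreasing in every $y_j$, and they follow a common shift of all the $y_j$. Hence $\theta_1$, $\theta_2$ and $H$ move by at most $2\eta$ per slot. The initial condition and $\nu e^{-L}\le1/8$ give $H\le Y+L$ at the start.

Call a slot *balanced* if, given the past, both $\Pr(X\le q)$ and $\Pr(X\ge q)$ are at least $\delta/8$.

Suppose that $\Pr(X\le q)<\delta/8$. Then $\theta_1>2\eta$. Otherwise, $\mathbb EX\le e^{2\eta}(q+1/8)\le q+1/4$, which contradicts Fact 1. So $H=\theta_1$ both before and after the slot. When $X>q$, all states fall by at least $\eta\delta$. The expected change of $H$ is therefore at most

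$$-\tfrac78\eta\delta+\tfrac\delta8\cdot2\eta\le-\eta\delta/2 .$$

The case $\Pr(X\ge q)<\delta/8$ is analogous, using $e^{-2\eta}(q-1/8)\ge q-1/4$.

A balanced slot is tight with probability at least $\kappa=\delta^2/(256q)$. Indeed, if some mode is at least $q$, unimodality gives $\Pr(X=q)\ge\delta/(8(q+1))$. Otherwise, Fact 2 gives $\mathbb EX\le q$. By Markov's inequality, $\Pr(q\le X<16q/\delta)\ge\delta/16$, and $q$ is the most likely value in this range.

Consequently, $H$ minus $3\eta/\kappa$ times the number of tight slots has drift at most $-\eta\delta/2$ in every slot. Its increments have absolute value at most $4\eta/\kappa$. Take

$$M_1=\left\lceil C_1(Y+\nu q^2L)/(\eta\delta^6)\right\rceil$$

with $C_1$ a large constant. By Azuma's inequality, this process falls by at least $M_1\eta\delta/4$ in $M_1$ slots, except with probability $\exp(-M_1\delta^2\kappa^2/2048)\le e^{-L}$. As $H\ge0$, the number of tight slots is then at least

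$$\frac\kappa{3\eta}\left(\frac{M_1\eta\delta}4-Y-L\right)\ge(q\nu+1)Q .$$

*Step 3: one set wins.* Except with probability $\nu^2M_*e^{-L}$, neither of the following occurs in the first $M_*$ slots:

- a device with $|y_j|\ge L$ picks its less likely network;
- a pair with $y_j-y_{j'}\ge L$ has $j'$ on the first network and $j$ on the second.

Let $J^*$ consist of the $q$ devices with the largest states at time $M_1$. Consider a tight slot up to that time in which the set on the first network is not $J^*$. It has some $j'\notin J^*$ on the first network and some $j\in J^*$ on the second. By Step 1 and the second exclusion, it is one of the first $Q$ tight splits of this pair.

There are thus at most $q\nu Q$ such slots. At least $Q$ tight slots have exactly $J^*$ on the first network, and each of them splits all these pairs. From time $M_1$ on, therefore,

$$\min_{j\in J^*}y_j-\max_{j\notin J^*}y_j\ge4L .$$

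If the minimum is below $L$, then the maximum is below $-3L$, and only devices in $J^*$ pick the first network. The minimum rises by at least $\eta\delta$ per slot, and the devices are sorted when it first reaches $L$. Similarly, if the maximum exceeds $-L$, it falls by at least $\eta\delta$ per slot until the devices are sorted. Either case takes at most $(Y+L+2\eta M_1)/(\eta\delta)+1$ further slots. Adding the failure probabilities proves the lemma. ∎

### Conventions

We now fix $U$ and $\eta$ as in Theorem 1. All inequalities are for sufficiently large $k$, and $x=y\pm c$ means $|x-y|\le c$. Put

$$
L=k^2,\quad D=\frac L\eta,\quad T=\frac{k^{89k}}\eta,\quad
t_1=\left\lfloor\frac N{k^2m\eta}\right\rfloor=\Theta\!\left(\frac{k^{684}}\eta\right),\quad
M=\frac{k^{666}}\eta,\quad\delta=\frac\epsilon{2k}.
$$

We follow the process up to time $T$. Along the way we discard $O(k)$ events, each of probability at most $k^{O(1)}Te^{-L}$. Since $\ln T=O(k\ln k)$, their total probability is below $2^{-k}$. First, a union bound lets us assume the following.

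> **(G)** Up to time $T$, no device picks a network that trails its best network by $D$ or more.

We will invoke Lemma 1 at most $2k+1$ times, always at a stopping time. Each time, it applies to an auxiliary process in which every device is confined to one or two *admissible* networks, with its EWA probabilities renormalized. We couple the two processes by redrawing a choice only when it is inadmissible. They then agree until the first inadmissible choice. We discard the event that the lemma fails for the auxiliary process.

A state is *settled* if every device has a *home* network that all its other networks trail by at least $D$.

### Accumulating credit and sorting

**Lemma 2.** *Outside the discarded events, there is a time $t_2\ge t_1$ such that the small networks are empty in all slots $t_1<t\le t_2$. At time $t_2$, the state is settled, with $N$ devices at home on $\mathsf A$ and $m$ on $\mathsf B$. Moreover, for some $\Gamma\ge t_1/6$, every device $j$ and small network $r$ satisfy*

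$$\Gamma\le S_{\mathsf B,j}(t_2)\le(1+2\sigma)\Gamma,\qquad|S_{r,j}(t_2)|\le\sigma\Gamma .$$

**Proof.** Extend each $U_i$ by $U_i(0)=U_i(1)$ and $U_i(n+1)=U_i(n)$. Define reference scores

$$R_{\mathsf A}(t)=\sum_{s\le t}U_{\mathsf A}(n_{\mathsf A}(s)),\qquad R_i(t)=\sum_{s\le t}U_i(n_i(s)+1)\quad(i\ne\mathsf A).$$

A device on $\mathsf A$ receives exactly the reference increments. For $i\ne\mathsf A$, we always have $S_{i,j}\ge R_i$.

*The devices remain similar until $t_1$.* Call a device *exposed* in a slot if it is on a network other than $\mathsf A$ whose load is at most $m$. If a device is not exposed, its increments are within $2\zeta$ of the reference increments. To see this, note that $\bar U_i$ is constant above $m$ for $i\ne\mathsf A$. Also, when $n_{\mathsf A}=N$, every device outside $\mathsf A$ is exposed.

Hence, as long as $t\le t_1$ and no device has been exposed more than $1/(4\eta)$ times,

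$$|S_{i,j}-R_i|\le\frac1{2\eta}+2\zeta t_1\le\frac1\eta\qquad\text{for all } i,j.\tag{1}$$

Under (1), exchanging the choices of two devices changes the probability of a profile by a factor of at most $e^4$. At most $(k+2)m$ devices are exposed in a slot. Thus each device is exposed with conditional probability at most $e^4(k+2)m/n$.

Until (1) fails, a device's number of exposures is therefore dominated by a binomial variable with mean $O(1/(k\eta))$. By Fact 3, (1) holds up to $t_1$, except with probability $n2^{-1/(4\eta)}$.

*The buffer earns a large score.* Let $W=\lceil2\sigma^{-1}\ln(1/\epsilon)\rceil$, so that $\bar U_{\mathsf B}(x)=1$ for $x\le b-W$. Let $Z$ be the number of devices outside $\mathsf A$ in a slot. If $Z\ge m$ or $Z<b-W$, then $R_{\mathsf A}+2R_{\mathsf B}$ increases by at least $1-3\zeta$. In every slot, it decreases by at most $1+3\zeta$.

The remaining range $b-W\le Z<m$ contains $O(k^{10}\ln k)$ integers, all in $[m/2,m]$. If $\mathbb EZ\notin[m/4,2m]$, Chebyshev's inequality bounds the probability of this range by $O(1/m)$. Otherwise, by (1), each device is outside $\mathsf A$ with probability at most $2e^4m/n\le1/2$. Then $\operatorname{Var}Z\ge m/8$, and Fact 3 bounds the probability of the range by $O(k^{-2}\ln k)$.

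In both cases, the conditional probability is below $1/100$. Discarding an event of probability at most $2^{-t_1/10}$, at most $t_1/10$ of the first $t_1$ slots fall in the range. Hence

$$R_{\mathsf A}(t_1)+2R_{\mathsf B}(t_1)\ge3t_1/4 .$$

Whenever $R_{\mathsf A}-R_{\mathsf B}\ge2D$, (1) and (G) imply that $\mathsf B$ is empty in the next slot. The difference then grows by at most $\zeta$. Therefore $R_{\mathsf A}(t_1)-R_{\mathsf B}(t_1)\le3D$, and so $R_{\mathsf B}(t_1)\ge t_1/5$.

Similarly, since $S_{\mathsf B,j}\ge-\zeta t_1\ge-1/\eta$, a small network with $R_r\le-2D$ is empty in the next slot, and its score rises. Thus $S_{r,j}(t_1)\ge-2D-1$.

*The devices sort.* At time $t_1$, apply Lemma 1 to all devices, with $\mathsf B$ as the first network and $\mathsf A$ as the second. Here

$$f(x)=U_{\mathsf B}(x+1)-U_{\mathsf A}(n-x),\qquad f(m-1)\ge\tfrac12,\qquad f(m)\le-\tfrac12 .$$

We may take $q=m$ and $Y=N\ge2\eta t_1$. The auxiliary process is sorted at a time

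$$t_2=O(Nm^2L/\eta)=O(k^{76}t_1).$$

Between $t_1$ and $t_2$, we have $S_{\mathsf B,j}\ge R_{\mathsf B}\ge t_1/5-\zeta t_2\ge t_1/6$. The scores of the small networks are at most $7\epsilon t_2=O(k^{-14}t_1)$. By (G), no small network is picked. So the real process agrees with the auxiliary one, and the state at $t_2$ is settled.

Put $\Gamma=R_{\mathsf B}(t_2)$. The bounds on the small scores follow, because these scores only rise after $t_1$. Finally, for every load $x$,

$$0\le U_{\mathsf B}(x)-U_{\mathsf B}(x+1)\le\sigma U_{\mathsf B}(x+1)+9\epsilon .$$

Summing over slots gives $S_{\mathsf B,j}(t_2)\le(1+\sigma)\Gamma+9\epsilon t_2\le(1+2\sigma)\Gamma$. ∎

### Transfers

From now on, we measure time from $t_2$. Put $E=\sigma\Gamma$ and $F=k^3E$. The scales satisfy

$$D\le M,\qquad kM\le E,\qquad F=k^{-7}\Gamma,\qquad\zeta\Gamma/\epsilon\le E .$$

A *transfer* starts in a settled state and has a source $s$, a target $s'$ and a size $q$. Its *members* are the $\nu$ devices whose home is $s$. The admissible networks are $s$ and $s'$ for a member, and the home for every other device. We will show that the following transfers occur in order, while $\mathsf A$ keeps its $N$ clients.

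- **Filling $r$, for $r=k,\dots,1$.** The source is $\mathsf B$, the target is $r$, and $q=k+1$. Initially, $\mathsf B$ has load $b+r(k+1)$, the networks above $r$ have load $k+1$, and the other small networks are empty.
- **Shifting $r$, for $r=1,\dots,k$.** The source is $r$, the target is $r-1$, and $q=k+1-r$. Initially, $\mathsf B$ has load $b$, the networks below $r-1$ have load $k$, network $r-1$ has load $r-1$, and the other small networks have load $k+1$.

Let $n'$ be the initial load of the target, and put

$$y_j=\eta(S_{s',j}-S_{s,j}),\qquad f(x)=U_{s'}(n'+x+1)-U_s(\nu-x).$$

For filling, $f(q-1)\ge\epsilon-2\zeta$ and $f(q)\le-1+2\zeta$. For shifting,

$$
\begin{aligned}
f(q-1)&=U_{r-1}(k)-U_r(r+1)\ge\epsilon/k-2\zeta,\\
f(q)&=U_{r-1}(k+1)-U_r(r)\le-\epsilon+2\zeta .
\end{aligned}
$$

Thus $f(q-1)\ge\delta$ and $f(q)\le-\delta$ in every transfer.

The *spread* $\omega$ is the initial range of $y_j/\eta$ over the members. Let $\rho$ be the first time at which some $y_j$ would exceed $-L$ if all devices stayed at home. The slots of the transfer up to $\rho$ form its *waiting period*. We say that the *guard* holds if, for every device, each inadmissible network trails its best admissible network by at least $D$.

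**Lemma 3.** *Put $\Lambda=18k\omega+2M$. Suppose that all devices stay at home until $\rho$. Outside the discarded events, the following hold for as long as all subsequent choices are admissible.*

*(a) The members are sorted at some time $\tau$. The window from $\rho$ to $\tau$ consists of at most $\omega/\delta+1$ calm slots, in which fewer than $q$ members pick the target, followed by at most $M$ other slots.*

*(b) We have $\epsilon(\tau-\rho)\le\Lambda$. During the window, no score of a network other than $\mathsf A$ rises by more than $\Lambda$. No member's score of the source or target falls by more than $\Lambda$.*

*Suppose further that the guard holds throughout the window on every such trajectory. Then the devices do stay at home until $\rho$ and choose admissibly until $\tau$. At $\tau$, the state is settled, with $q$ members at home on the target and the others on the source.*

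**Proof.** During the waiting period, all $y_j$ rise equally. At time $\rho$, they therefore lie in $(-L-\eta\omega,\,-L+2\eta]$.

While $y_{(q)}\le-L$, (G) makes the next slot calm, so every $y_j$ rises by at least $\eta\delta$. After at most $\omega/\delta+1$ such slots, we have $-L<y_{(q)}\le-L+2\eta$. We then apply Lemma 1 with $Y=L$, $\nu\le m$ and $q\le k+1$. Its time bound is $O(k^{665})/\eta\le M$. This proves (a).

In a calm slot, $\mathsf B$ has at least $b$ clients, so all gains of networks other than $\mathsf A$ are at most $9\epsilon$. The members' gains for the source and target are at least $-\zeta$. In any other slot, a score changes by at most 1. Since $9\epsilon(\omega/\delta+1)+M\le\Lambda$, this proves (b).

For the last claim, scores are affine functions of time while everyone stays at home. Each inadmissible network trails the home by at least $D$ at the start, because the state is settled. It does so at $\rho$ as well, by the guard and because all $y_j$ are still negative. Hence it does so in between. For a member, the target also trails by at least $D$ before $\rho$.

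By (G) and induction on slots, everyone stays at home until $\rho$. The guard and (G) then make each choice in the window admissible. At $\tau$, the guard and sortedness show that the state is settled. ∎

### Proof of Theorem 1

We verify the guard for each transfer in turn, and bound the waiting periods.

**Filling.** Let $[\rho_r,\tau_r]$ be the window of filling $r$. In waiting and calm slots of this phase, $\mathsf B$ has more than $b$ clients, so its gain is $0\pm\zeta$ for everyone. There are at most $kM$ other slots. By Lemma 2, for $t\le\Gamma/\epsilon$ in this phase, every device has

$$S_{\mathsf B,j}(t)=\Gamma\pm4E,\qquad S_{r,j}(t)=a_r\epsilon t\pm2E\quad\text{while network } r \text{ is still unused.}\tag{2}$$

It follows that $a_r\epsilon\rho_r=\Gamma\pm7E$ and $\omega\le12E$. Thus $\Lambda=O(kE)$, and

$$\epsilon\rho_r=\Gamma/a_r\pm F,\qquad\epsilon\tau_r=\Gamma/a_r\pm F.\tag{3}$$

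In particular, this phase does end before time $\Gamma/\epsilon$. In the window, every score of network $r$ is at most $\Gamma+F$, and the members' scores of it are $\Gamma\pm O(kE)$. Since $1/a_{r-1}-1/a_r\ge1/(36k)$, every waiting period of this phase has length at least $\Gamma/(37k\epsilon)$.

We now check the guard in the window of filling $r$.

- A member has score at least $\Gamma-4E$ for $\mathsf B$. Every other device had at least this score for its home when it settled. It has since gained at least $\epsilon-\zeta$ per slot, for at least one waiting period. Its home score is therefore at least $\Gamma+\Gamma/(40k)$.
- The scores of $\mathsf B$ and $r$ are at most $\Gamma+F$. For non-members, they trail the home by more than $D$.
- By (2) and (3), the unused networks below $r$ have scores at most $\Gamma-\Gamma/(7k)$.
- For non-clients, $\mathsf A$ and the networks above $r$ had scores at most $\Gamma+F$ when they became full. These scores have since fallen by at least $1-\zeta$ per slot for at least one waiting period, so they are negative.

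Hence the guard holds, and all filling transfers take place.

Let $J_r$ be the group of $k+1$ devices that settles on network $r$. From $\tau_r$ until its own shifting window begins, (3) gives

$$S_{r,j}(t)=h_r(t)\pm(3F+\zeta t)\quad(j\in J_r),\qquad h_r(t)=\Gamma+w_r\left(\epsilon t-\frac\Gamma{a_r}\right).\tag{4}$$

During this time, the members of $J_r$ receive identical increments. Their scores of network $r$ differ by $O(kE)$. They have not used network $r-1$ since time 0, so their scores of it differ by at most $2E$. Thus shifting $r$ has $\omega=O(kE)$ and $\Lambda\le F$.

**Waiting periods in the shifting phase.** Let $[\rho_r',\tau_r']$ be the window of shifting $r$, and let $\ell_r$ be the length of its waiting period. In treating shifting $r$, we assume inductively that the earlier transfers have taken place.

At time $\rho_1'$, network 0 trails network 1 by less than $D$ for some member of $J_1$. The score of network 0 is $5\epsilon t\pm(E+\zeta t)$, and $h_1(t)=4\Gamma/a_1+w_1\epsilon t$. By (4),

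$$(4-1/k)\,\epsilon\rho_1'+2\zeta\rho_1'\ge4\Gamma/a_1-4F .$$

Together with (3), this gives

$$\epsilon\rho_1'\ge\frac\Gamma{a_1}\left(1+\frac1{5k}\right),\qquad\ell_1\ge\frac\Gamma{30k\epsilon}.\tag{5}$$

For $r\ge2$, consider the score of network $r-1$ for a member of $J_r$. It is at most $\Gamma+F$ at time $\tau_{r-1}$. It then falls by at least $1-\zeta$ per slot until $\rho_{r-1}'$, a period of at least $\ell_{r-1}$ slots. It rises by at most $F$ in the following window, and by at most $4\epsilon$ per slot in the next waiting period.

For some member, this score must exceed $\Gamma-4E-D$ at time $\rho_r'$. Therefore

$$4\epsilon\ell_r\ge(1-\zeta)\ell_{r-1}-3F,\qquad\text{and so}\qquad\ell_r\ge\frac{\ell_{r-1}}{5\epsilon}.\tag{6}$$

**The guard in the shifting phase.** There are three cases to check for shifting $r$.

*Case 1: a device whose home is $\mathsf A$, $\mathsf B$, or a small network $i\le r-1$.* Consider a waiting or calm slot, and ignore perturbations of size $\zeta$.

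- A client of $\mathsf A$ obtains 1, and its alternatives offer at most $6\epsilon$.
- A client of $\mathsf B$ obtains $8\epsilon$, and its alternatives offer at most $6\epsilon$.
- A device at home on $i\le r-1$ exists only when $r\ge2$, and it obtains at least $u_i\epsilon$. The small networks above $i$ are nonempty, so they offer at most $u_{i+1}\epsilon$. All remaining networks offer at most $2\epsilon$.

Allowing for the perturbations, the lead of the home grows by at least $\delta$ in every such slot. It starts at $D$ or more, and the waiting period adds $\delta\ell_r\ge\Gamma/(60k^2)\ge2M$. The at most $M$ remaining slots subtract at most $2M$. The lead therefore stays at least $D$.

*Case 2: a device in $J_s$ with $s\ge r$, and a network $i\notin\{r-1,r,s\}$.* The load of $i$ is constant during the transfer. Up to $\zeta$, it offers $-1$, or $0$, or $w_i\epsilon$ with $i\le r-2$. Network $s$ offers this device at least $w_s\epsilon-\zeta$ in every slot. The initial lead of $s$ over $i$ only grows.

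*Case 3: a device in $J_s$ with $s>r$, and a network $i\in\{r-1,r\}$.* This device has not used $i$ since time 0. Its score of $i$ therefore exceeds that of a member of $J_r$ by at most $2E$.

Write $t=\rho_r'$. At that time, members score the target below the source. By (4) and Lemma 3(b), the device's score of $i$ stays at most $h_r(t)+5F+\zeta t$ throughout the window. Its home score stays at least $h_s(t)-3F-\zeta t$. By (5),

$$h_s(t)-h_r(t)\ge\frac1k\left(\epsilon t-\frac\Gamma{a_1}\right)\ge\frac{\epsilon t}{6k^2}.$$

Since $\epsilon t\ge\Gamma/6$, this exceeds $8F+2\zeta t+D$. The guard holds in this case too.

**Completing the proof.** By (5) and (6),

$$\ell_k\ge\frac\Gamma{6k}(5\epsilon)^{-k}\ge T .$$

Return to the original clock. Network 0 is empty from slot $t_1+1\le n/\eta$ until the end of the filling phase. From then until time $T$, network $k$ has $k+1$ clients. Every equilibrium has exactly $k$ clients on each of these networks. Hence no equilibrium is played in any slot between $n/\eta$ and $T$. ∎

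## Appendix B. Proof of the upper bound for two networks

Let $y_j=\eta(S_{1,j}-S_{2,j})$ and $f(x)=U_1(x+1)-U_2(n-x)$. The gap gives $f(q-1)\ge\delta$ and $f(q)\le-\delta$. Apply Lemma 1 with $\nu=n$, $Y=0$ and $L=C'\ln(n/(\eta\delta\beta))$, where $C'$ is a large constant. With probability at least $1-\beta/2$, the devices are sorted within the claimed time.

As long as each device then picks its preferred network, the profile is a fixed equilibrium, and every $|y_j|$ grows by at least $\eta\delta$ per slot. The probability that any device ever deviates is at most

$$n\sum_{s\ge0}e^{-L-s\eta\delta}\le\frac{2ne^{-L}}{\eta\delta}\le\frac\beta2 .$$

This proves Theorem 2. ∎

## Appendix C. Proof of the lower bound in dynamic settings

**Removing irregular slots.** Delete the irregular slots, and recompute time and scores from the remaining ones. Each deleted slot changes a score difference by at most 1. The new sequence starts with $\rho_0\ge(1-\gamma)t_0$ equilibrium slots. For $t\ge\rho_0$, every choice in slot $t+1$ has a score at time $t$ within $\gamma't$ of the highest, where $\gamma'=3\gamma=1/(1000k^2)$.

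**The pattern of play.** For $s\ge1$, let $\rho_s$ be the number of slots before some member of group $s$ first leaves network $s$, possibly infinite. Put $\tau_s=\lceil(1+30k\gamma')\rho_s\rceil\le2\rho_s$.

We prove the following by induction on slots. Group $s$ uses only networks $s$ and $s-1$ up to slot $\tau_s$, and only network $s-1$ afterwards. Moreover, when it first leaves, $\rho_s\ge2\rho_{s-1}$.

Assume this through slot $t$. Let $P_i(t)$ be the score of network $i$ for a device that has never used it. Network $i$ is full during the first $\rho_i$ slots, so

$$P_i(t)\le0.9\max\{t-\rho_i,0\}.\tag{7}$$

We also have

$$P_{s-1}(t)\le\left(\tilde w_s+\frac1{20k}\right)t\qquad(1\le s\le k).\tag{8}$$

Indeed, before time $\rho_s$, group $s$ keeps picking a network whose score is at most $\tilde w_st$. Thus $P_{s-1}(t)\le(\tilde w_s+\gamma')t$ at those times. From time $\rho_s-1$ to time $\tau_s$, the score rises by at most $30k\gamma'\rho_s+2$, which is within the slack of (8). After $\tau_s$, network $s-1$ carries all of group $s$, and it offers outsiders only $\tilde w_{s-1}$.

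Now consider the choice of a member of group $s$ in slot $t+1$.

*Case 1: $t<\tau_s$.* No higher group has moved yet. The device's score of network $s$ is therefore at least $\tilde w_st$, and its scores of higher networks are zero. By (8), every network $i\le s-2$ trails network $s$ by at least $t/(20k)>\gamma't$. So the device picks $s$ or $s-1$.

If this is the group's first departure, then $t=\rho_s$, and (7) gives

$$0.9(\rho_s-\rho_{s-1})\ge(0.6-\gamma')\rho_s .$$

Hence $\rho_s\ge2\rho_{s-1}$.

*Case 2: $t\ge\tau_s$.* At time $\rho_s$, all members of the group had identical scores, and one of them then picked network $s-1$. So this network trailed the best by at most $\gamma'\rho_s$ for all of them.

Since then, only group $s$ has used network $s-1$, and it has offered them $\tilde u_{s-1}$ in every slot. Higher networks have offered at most $\tilde u_s$. Each lower network $i$ has carried group $i+1$ and has offered $\tilde w_i<\tilde u_s$. The lead of network $s-1$ is therefore at least

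$$\frac{t-\rho_s}{10k}-\gamma'\rho_s>\gamma't .$$

So the device picks $s-1$. This completes the induction.

**Completing the proof.** We obtain $\rho_k\ge2^k\rho_0\ge2^{k-1}t_0$. Thus network $k$ is occupied in every regular slot up to original time $2^{k-1}t_0$. After the departure, its equilibrium load is $m_k-1=0$, and the game has gap $0.1$. In each such slot after $t_0$, some device can therefore gain at least $0.1$ by switching. This proves Theorem 3. ∎
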